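# The Detection Threshold of the Geometric Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric block model, two hidden random points are joined when they are within distance $r_s$ and in the same cluster, or within distance $r_d$ and in different clusters. We ask how small the gap $r_s-r_d$ can be before the graph stops revealing that it has clusters at all. On the circle the answer is $n^{-4/3}$, from bounded to linear average degree. For two symmetric clusters, the total variation distance to the random geometric graph of the same density is $1-\exp(-n^4(r_s-r_d)^3/4)+o(1)$. An asymptotically optimal test looks for one induced claw or four-cycle. On every sphere of higher fixed dimension the exponent changes. When the average degree is $n^{o(1)}$, the critical gap between the edge probabilities is $n^{-5/4+o(1)}$, and three-vertex motif counts attain it. Both results extend to any fixed number of clusters and any fixed pattern of radii.

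## 1 Introduction

A random graph model with communities raises two basic questions. *Recovery* asks for the hidden partition. *Detection* asks only whether there is one. In the sparse stochastic block model with two symmetric clusters, the graph is tested against an Erdős–Rényi graph, and detection becomes possible exactly when partial recovery does [13, 14].

Galhotra, Mazumdar, Pal and Saha [9] introduced the *geometric block model* (GBM) to account for transitivity in real networks. Its counterpart without communities is the *random geometric graph* (RGG). They recover the clusters by counting three-vertex motifs. Their evidence for the model includes the fact that adjacent vertices have many common neighbors. But an RGG has this property too. It is therefore natural to ask which motif first separates the two models, and whether any other statistic separates them sooner.

Work on the GBM has concentrated on recovery [3, 9, 10, 16]. On the circle, with $r_s=\frac{a\log n}{n}$ and $r_d=\frac{b\log n}{n}$, exact recovery requires $a-b\ge \frac12$ [10]. Yu and Su [16] recently achieved it with a gap $a-b$ of order $\sqrt b$ for large $b$. At the other extreme, if $r_s-r_d=o(n^{-2})$, then the GBM and the RGG on the same points are equal with high probability. We know of no earlier result that locates the detection threshold between these scales.

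The closest work is that of Abbe, Baccelli and Sankararaman [1]. For a related model with observed positions and fixed connection functions, they show that triangle profiles always detect the communities, even when recovery is impossible. Here the positions are hidden and the gap vanishes. Bet, Bogerd, Castro and van der Hofstad [4] use forbidden induced stars to detect vertices that ignore the geometry of an RGG. A separate literature tests high-dimensional RGGs against Erdős–Rényi graphs [6, 8].

The ingredients of our tests are known. Unit interval graphs have no induced claw or four-cycle [15], and the repair rule of [16] uses the fact that opposite vertices of an induced four-cycle lie in different clusters. Relations among edge, path and triangle counts are used for testing in [11]. Our main task is to prove that nothing does better. The results are as follows.

- **The circle.** For two symmetric clusters,
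$$d_{TV}(\mathrm{GBM},\mathrm{RGG})=1-\exp\Big(-\tfrac14\, n^4(r_s-r_d)^3\Big)+o(1).$$
The formula does not involve the average degree. In the critical window, a GBM conditioned to have no induced claw or four-cycle is within $o(1)$ of an RGG (Theorem 3). This holds although the two graphs, built on the same points, differ in about $n^{2/3}$ pairs.

- **Higher dimensions.** No test works if the edge probabilities differ by $o(n^{-5/4}\log^{-3/4}n)$ (Theorem 4). Three-vertex motif counts work once the difference is much larger than $n^{-5/4}D^{3/4}$, where $D$ is the average degree (Theorem 2). In the logarithmic regime of [9], these bounds match up to logarithmic factors.

- **Detection precedes recovery by a power of $n$.** Two symmetric clusters cannot be estimated better than by chance until the gap has order $1/n$ (Remark 1).

## 2 The Geometric Block Model and its Detection

Fix integers $t,k\ge2$ and positive probabilities $\pi_1,\dots,\pi_k$ summing to one. Let $d$ be the angular distance on the sphere $\mathcal S^{t-1}$, and let $\nu(s)$ be the normalized area of a cap of radius $s$.

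**Definition.** Each vertex $u\in\{1,\dots,n\}$ receives a uniform position $Z_u\in\mathcal S^{t-1}$ and a label $\sigma_u$ with law $(\pi_i)$, all independently. Vertices $u,v$ with labels $i,j$ are adjacent if and only if $\nu(d(Z_u,Z_v))\le p_{i,j}$.

This is the rule $\langle Z_u,Z_v\rangle\ge\beta_{i,j}$ of [9], written in terms of the edge probabilities $p_{i,j}$. Prescribed cluster sizes are treated in Remark 2. We write
$$p_{i,j}=p+\delta\,\psi(i,j),\qquad \sum_{i,j}\pi_i\pi_j\,\psi(i,j)=0,\qquad \max_{i,j}|\psi(i,j)|=1,$$
where $\psi$ is a fixed symmetric matrix. For vertices $u,v$, put $\psi_{uv}=\psi(\sigma_u,\sigma_v)$.

The positive constants $c,C$ may change from line to line and depend only on $t$, $(\pi_i)$ and $\psi$. The parameters $p$ and $\delta$ may depend on $n$, subject to
$$1/n\le p\le 2/5,\qquad 0<\delta\le c_0p,$$
where $c_0$ is a small constant. We set $\lambda=n\delta$.

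**The case of $t=2$.** The positions lie on a circle of length one, and the connection radii are $r_{i,j}=p_{i,j}/2$. *Two symmetric clusters* means $\pi_1=\pi_2=\frac12$, with $\psi=1$ inside clusters and $\psi=-1$ across them. Then $p=r_s+r_d$ and $\delta=r_s-r_d$.

Let $P$ be the law of the graph, and let $Q$ be its law when $\delta=0$. Given only the graph, we must decide between $P$ and $Q$. The least possible sum of the two error probabilities is $1-d_{TV}(P,Q)$.

**Margins.** The *margin* $m(x,y)$ of two points is $p-\nu(d(x,y))$, clipped to $[-p/2,p/2]$. Write $m_{uv}=m(Z_u,Z_v)$. The RGG follows the *sign rule*: $uv$ is an edge exactly when $m_{uv}\ge0$. The GBM uses the rule $m_{uv}+\delta\psi_{uv}\ge0$. Call a pair *$w$-tight* if $|m_{uv}|\le w$. The two rules can differ only on $\delta$-tight pairs.

Let $\rho=\nu^{-1}(p)$, which is bounded away from $\pi/2$. The derivative $\nu'(s)\propto\sin^{t-2}s$ has order $p/\rho$ wherever $\nu(s)\in[p/2,3p/2]$. Let $\Lambda$ be its maximum there. Whenever we move points, we measure lengths in the metric $\Lambda d$, in which the connection radius has order $p$. We use three elementary facts.

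- **(G1)** For $w<p/2$, a uniform point is $w$-tight with a given point with probability $2w$. Hence a given tree with $j$ edges consists of $w$-tight pairs with probability $(2w)^j$.
- **(G2)** The margin is $1$-Lipschitz in each point. Where it is not clipped, it decreases with distance at rate at least $c$.
- **(G3)** For $s\le w\le cp$, a uniform point of a ball of radius $w/4$ is $s$-tight with a given point with probability at most $Cs/w$. Indeed, it must lie in a shell of thickness $O(s)$.

## 3 The Motif Tests

On the circle we use the two motifs in Table 1. Let $\mathcal F$ be the set of graphs that contain neither as an induced subgraph.

| Motif | Non-edges | Approximate positions of $1,2,3,4$, with $r=p/2$ | Asymptotic mean count for two symmetric clusters |
|---|---|---|---|
| Four-cycle | $14,\ 23$ | $0,\ r,\ 0,\ r$ | $n^4(r_s-r_d)^3/12$ |
| Claw with center $2$ | $14,\ 34,\ 13$ | $0,\ r,\ 2r,\ r$ | $n^4(r_s-r_d)^3/6$ |

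*Table 1: The motifs that first reveal clusters on the circle.*

> **Algorithm 1 (four-vertex test).** Inspect every connected set of four vertices. Return GBM if one of them induces a claw or a four-cycle. Otherwise return RGG.

In higher dimensions we use triplets. Let $U_1,U_2,U_3$ be the numbers of edges, two-edge paths (not necessarily induced) and triangles, divided by $\binom n2$, $3\binom n3$ and $\binom n3$ respectively. Define
$$T(x,y,z)=\Pr\big(\nu(d(Z_1,Z_2))\le x,\ \nu(d(Z_1,Z_3))\le y,\ \nu(d(Z_2,Z_3))\le z\big)$$
and $\tau(x)=T(x,x,x)$. Fix any sequence $\gamma_n\to\infty$.

> **Algorithm 2 (triplet test).** Compute $Y=|U_2-U_1^2|+|U_3-\tau(U_1)|$. Return GBM if $Y>\gamma_nU_1^{3/2}/n$. Otherwise return RGG.

Both algorithms run in polynomial time. Neither needs to know $p$, $\delta$, $k$ or $\psi$.

## 4 Analysis of the Tests

On a line, the signed lengths around a cycle sum to zero. Three tight pairs can therefore force a fourth, and this is the source of the cubic dependence on $\delta$.

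**Lemma 1.** *Let $t=2$ and $0\le s\le p/10$. Suppose a four-cycle or a claw is placed on the circle with margins at least $-s$ on its edges and at most $s$ on its non-edges. Then its vertices can be numbered as in Table 1 so that the pairs $12,23,34,14$ are $3s$-tight and*
$$m_{12}+m_{34}=m_{14}+m_{23}\ \ \text{(four-cycle)},\qquad m_{12}+m_{23}=m_{14}+m_{34}\ \ \text{(claw)}.\tag{1}$$
*In particular, $Q(\mathcal F)=1$.*

*Proof.* Every edge has length less than $1/4$ on the circle of length one. So the points lift to real numbers $x_v$ with the same pairwise distances. Put $\ell_{uv}=p-2(x_v-x_u)$.

Number a four-cycle so that its non-edges are $14$ and $23$, with $x_1<x_4$ and $x_3<x_2$. There are exactly two such numberings, and $\ell_{12}+\ell_{34}=\ell_{14}+\ell_{32}$.

Number a claw so that its center is $2$ and $x_1<x_4<x_3$. This numbering is unique, and $\ell_{12}+\ell_{23}=\ell_{14}+\ell_{43}$.

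In both identities, each term on the left is at least $-s$ and each term on the right is at most $s$. All four terms therefore lie in $[-3s,3s]$ and equal the corresponding margins. Under the sign rule, the left side of (1) would be nonnegative and the right side negative. ∎

Define
$$\Psi_1=\psi_{12}+\psi_{34}-\psi_{14}-\psi_{23},\qquad \Psi_2=\psi_{12}+\psi_{23}-\psi_{14}-\psi_{34},$$
$$\kappa=\frac{\mathbb E|\Psi_1|^3}{192}+\frac{\mathbb E|\Psi_2|^3}{96}.$$

**Lemma 2.** *For $t=2$, the number $N$ of induced claws and four-cycles in the GBM has mean $\kappa\, n(n-1)(n-2)(n-3)\,\delta^3$. Moreover $\kappa>0$, and $\kappa=1/4$ for two symmetric clusters.*

*Proof.* Fix an ordered quadruple and its labels, and use the numbering from the last proof. Each of the four pairs in (1) imposes a sign on $\ell_{uv}+\delta\psi_{uv}$. The four slacks in these inequalities are nonnegative, and they sum to $\delta\Psi_1$ for a four-cycle and to $\delta\Psi_2$ for a claw.

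Conversely, any such slacks place the points within $O(\delta)$ of a rotation of the positions in Table 1. The other two pairs then have the required status, since $\delta\le c_0p$.

Given $x_1$, three of the slacks determine the other positions, with Jacobian $2^{-3}$. The probability of the configuration is thus $\frac18\cdot\frac16(\delta\Psi_i)_+^3$. Exchanging $\sigma_2$ and $\sigma_4$ negates $\Psi_i$, so $\mathbb E(\Psi_i)_+^3=\frac12\mathbb E|\Psi_i|^3$. Each four-cycle is counted twice and each claw once, which gives the mean.

If $\sigma_1=\sigma_3$, then $\Psi_2=2(\psi_{12}-\psi_{14})$. This is nonzero with positive probability, because $\psi$ is symmetric and not constant. For two symmetric clusters, each $|\Psi_i|$ equals $4$ with probability $1/4$ and is zero otherwise. ∎

**Theorem 1.** *For $t=2$, Algorithm 1 never errs on an RGG. On a GBM it errs with probability $P(\mathcal F)=\exp(-\kappa n^4\delta^3)+o(1)$.*

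*Proof.* Write $N=\sum_K I_K$, summed over sets of four vertices, and let $\mu=\mathbb EN\asymp n\lambda^3$. Each indicator is independent of the family of indicators on sets disjoint from its own.

Suppose $K\ne K'$ intersect and $I_K=I_{K'}=1$. By Lemma 1, their union is connected by $3\delta$-tight pairs. Fact (G1) gives
$$\Sigma:=\sum_{K\ne K',\ K\cap K'\neq\emptyset}\mathbb E I_KI_{K'}\le Cn(\lambda^4+\lambda^5+\lambda^6).$$
The Chen–Stein bound [2, Theorem 1] states that
$$|\Pr(N=0)-e^{-\mu}|\le\Sigma+\sum_{K\cap K'\ne\emptyset}\mathbb EI_K\,\mathbb EI_{K'}=\Sigma+O(\mu^2/n).$$
This tends to zero if $\mu$ is bounded. If $\mu\to\infty$, Chebyshev's inequality gives $\Pr(N=0)\le(\mu+\Sigma)/\mu^2\to0$. The general case follows by passing to subsequences. ∎

The triplet test rests on the strict concavity of the triangle probability in each argument. The following lemma is proved in the Appendix.

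**Lemma 3.** *We have $\partial_x^2T(p,p,p)\le-c$. All third derivatives of $T$ are $O(1/p)$ when its arguments are within $c_0p$ of $p$.*

**Theorem 2.** *Let $t\ge2$. On an RGG, Algorithm 2 is correct with probability $1-o(1)$. The same holds on a GBM if*
$$\frac{\delta}{\sqrt{\gamma_n}\;n^{-5/4}(np)^{3/4}}\to\infty .$$

*Proof.* Each $U_i$ is a U-statistic of order at most three. By Hoeffding's formula [12], its variance is at most $C\sum_j\zeta_j/n^j$. Here $\zeta_j$ is the variance of the conditional mean of its kernel given $j$ vertices.

Given one vertex, that mean depends only on the label. For $U_1$ we get $\zeta_1\le\delta^2$ and $\zeta_2\le p$. For $U_2$ and $U_3$ we get $\zeta_1\le Cp^2\delta^2$ and $\zeta_3\le Cp^2$. We also get $\zeta_2\le Cp^3$, because the conditional mean given two vertices is $O(p)$ and has expectation $O(p^2)$.

It follows that $U_1/p\to1$ in probability. The functions $x^2$ and $\tau(x)$ are $Cp$-Lipschitz on $[0,2p]$, and $np\ge1$. Hence
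$$Y=|\mathbb EU_2-p^2|+|\mathbb EU_3-\tau(p)|+O_{\Pr}\big(p^{3/2}/n+p\delta/\sqrt n\big).\tag{2}$$
Setting $\delta=0$ proves the claim for the RGG.

For the GBM, let $q=\mathbb E\psi_{12}\psi_{13}$. Then $\mathbb EU_2-p^2=q\delta^2$. If $q=0$, the linear and mixed quadratic terms in the Taylor expansion of $T$ have mean zero, so
$$\mathbb EU_3-\tau(p)=\tfrac32\,\delta^2\,\mathbb E\psi_{12}^2\;\partial_x^2T(p,p,p)+O(\delta^3/p)\le-c\delta^2 .$$
Whether or not $q=0$, the first two terms of (2) sum to at least $c\delta^2$. The hypothesis says that $\delta^2\gg\gamma_np^{3/2}/n$, which also implies $\delta^2\gg p\delta/\sqrt n$. ∎

## 5 Optimality of the Tests

We first describe the idea. About $n\lambda$ pairs are $\delta$-tight. The effect of an isolated tight pair cancels on average, so what remains comes from about $n\lambda^2$ groups of adjacent tight pairs. A small relocation of such a group usually makes its edges obey the sign rule. The relocated groups are then lost among ordinary fluctuations of size $\sqrt n$, provided $n\lambda^2\ll\sqrt n$. On the circle there is one exception, since no relocation can produce a claw or a four-cycle.

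Let $w_0=c_1/n$ for a small constant $c_1$. Let $\Gamma_w$ be the graph of $w$-tight pairs, and let $\mathcal C_w$ be the component of vertex $1$ in it. We write $|\mathcal C_w|$ for its number of vertices. Call a connected graph *small* if

- $t=2$ and it has at most four vertices, or
- $t\ge3$ and it has at most three edges.

Otherwise call it *large*. Connected subgraphs of small graphs are small.

**Lemma 4.** *For $n^{-3}\le w\le3w_0$,*
$$\Pr(|\mathcal C_w|\ge j)\le(2enw)^{j-1},\qquad \mathbb E|\mathcal C_w|^8\le C,$$
$$\mathbb E\big[|\mathcal C_w|^8\,\mathbf 1\{\mathcal C_w\text{ large}\}\big]\le C(nw)^4\log n .$$

*Proof.* If $|\mathcal C_w|\ge j$, then $\Gamma_w$ contains a tree on $j$ vertices that includes vertex $1$. By (G1), this has probability at most $\binom{n-1}{j-1}j^{j-2}(2w)^{j-1}\le(2enw)^{j-1}$.

We may assume $2enw\le\frac12$. Summing over $j$ gives the second bound, and shows that components with at least five vertices contribute $O((nw)^4)$ to the third.

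Any other large component has $t\ge3$ and four vertices. It contains a four-cycle or a triangle with a pendant edge. We show in the Appendix that, for $t\ge3$,
$$\Pr(12,23,13\text{ are }w\text{-tight})\le \frac{Cw^3}{p},\qquad \Pr(12,23,34,14\text{ are }w\text{-tight})\le \frac{Cw^4\log n}{p}.\tag{3}$$
Such components therefore have probability at most $Cn^3w^4(\log n)/p\le C(nw)^4\log n$. ∎

We now interpolate between the two models. Give each vertex an independent bit $\alpha_v$ that equals one with probability $\theta$. Put $\omega_v=(Z_v,\sigma_v,\alpha_v)$. Let $G=G(\omega)$ contain the edge $uv$ exactly when
$$m_{uv}+\delta\alpha_u\alpha_v\psi_{uv}\ge0 .$$
Its law is $Q$ at $\theta=0$ and $P$ at $\theta=1$.

Let $h$ be a $[0,1]$-valued function of the graph that is invariant under permutations of the vertices. Set $\varphi(\theta)=\mathbb Eh(G)$, a polynomial in $\theta$.

Put $\delta_1=C_1\delta$ for a constant $C_1$ chosen in the next proof. For a subset $S$ of the edges of $\mathcal C_{\delta_1}$, define $G^S$ as follows. Among the pairs that are edges of $\mathcal C_{\delta_1}$, exactly those in $S$ are present. On all other pairs, $G^S$ agrees with $G$.

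**Lemma 5.** *There are coefficients $a_S(\omega)$, not depending on $h$, such that*
$$\varphi'(\theta)=n\,\mathbb E\sum_Sa_S\,h(G^S),\qquad \sum_Sa_S=0,\qquad \sum_S|a_S|\le2|\mathcal C_{\delta_1}|.$$
*They are determined by the data $\omega_v$ on $\mathcal C_{\delta_1}$, through a rule that treats all vertices other than $1$ symmetrically. They all vanish if $|\mathcal C_{\delta_1}|\le2$.*

*Proof.* Let $G^{\rm on}$ and $G^{\rm off}$ be the graphs obtained by setting $\alpha_1=1$ and $\alpha_1=0$. Differentiating the product measure and using symmetry gives
$$\varphi'(\theta)=n\,\mathbb E[h(G^{\rm on})-h(G^{\rm off})].$$
For $v\ne1$, put
$$g_v=\mathbf 1\{m_{1v}+\delta\alpha_v\psi_{1v}\ge0\}-\mathbf 1\{m_{1v}\ge0\}.$$
Since $\nu(d(Z_1,Z_v))$ is uniform on $[0,1]$, we have $\mathbb Eg_v=\theta\delta\,\mathbb E\psi_{1v}=0$.

Next set $\alpha_1=\alpha_v=0$, and slide $Z_1$ along the geodesic ray from $Z_v$ until $m_{1v}=0$. Let $G_v^+$ and $G_v^-$ be the resulting graph with the edge $1v$ forced to be present and absent, respectively. These graphs depend on the direction from $Z_v$ to $Z_1$, but they are independent of $(d(Z_1,Z_v),\sigma_1,\sigma_v,\alpha_v)$. Hence they are independent of $g_v$, and $\varphi'(\theta)=n\,\mathbb E\,\Xi$, where
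$$\Xi=h(G^{\rm on})-h(G^{\rm off})-\sum_{v\ne1}g_v\big(h(G_v^+)-h(G_v^-)\big).$$

If $g_v\ne0$, then $1v$ is $\delta$-tight, so by (G2) the slide has length at most $C\delta$. Take $C_1=C+1$. A pair that meets $\{1,v\}$ and is not $\delta_1$-tight then keeps its status. Thus every graph occurring in $\Xi$ has the form $G^S$, with $S$ determined by the data on $\mathcal C_{\delta_1}$. Collecting terms defines the $a_S$ and gives the stated sum and bound.

If $\mathcal C_{\delta_1}$ is a single vertex, then $G^{\rm on}=G^{\rm off}$ and every $g_v$ is zero. If it is a single edge $1v$, then only that pair can change. In this case $h(G^{\rm on})-h(G^{\rm off})=g_v(h(G_v^+)-h(G_v^-))$ for every function $h$, so all coefficients cancel. ∎

The next lemma supplies the relocation. It is proved in the Appendix.

**Lemma 6.** *There is a constant $C_2\ge 2C_1$ for which the following holds. Let $C_2\delta\le w\le w_0$. Let $(z_v)_{v\in K}$ be points whose $w$-tight pairs form a small connected graph. Let $H$ be a graph on $K$ that follows the sign rule on all pairs that are not $\delta_1$-tight. If $t=2$, assume that $H$ is neither a claw nor a four-cycle. Then the set*
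$$A=\Big\{z'\in\prod_{v\in K}B(z_v,w/4):\ m(z_u',z_v')>\delta\text{ on edges of }H,\ \ m(z_u',z_v')<-\delta\text{ on non-edges}\Big\}$$
*occupies at least a fraction $c$ of the product of balls.*

We can now prove the main estimate. Put
$$\varepsilon=\sqrt n\,\lambda^2\log^{3/2}n=n^{5/2}\delta^2\log^{3/2}n .$$

**Lemma 7.** *Suppose that $\delta\ge n^{-3}$, $\varepsilon\le1$ and $n$ is large. If $t=2$, suppose also that $h$ vanishes outside $\mathcal F$. There is a continuous function $b(\theta)$, not depending on $h$, such that*
$$|\varphi'(\theta)-b(\theta)\varphi(\theta)|\le C\varepsilon\qquad(0\le\theta\le1).$$
*For $t\ge3$ we have $b=0$. For $t=2$ we have $|b|\le Cn\lambda^3$.*

*Proof.* **Step 1: choosing a scale.** Consider the scales $w=2^{-i}w_0\ge C_2\delta$ with $i\ge0$. There is at least one, since $\lambda\le n^{-1/4}$, and there are $O(\log n)$ in total. Let $\mathcal E_w$ be the event that $w$ is the largest scale at which $\mathcal C_w$ is small.

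If no $\mathcal E_w$ occurs, the component is large at the smallest scale, which is at most $2C_2\delta$. By Lemmas 4 and 5, this case contributes at most $Cn\lambda^4\log n\le C\varepsilon$ to $|\varphi'(\theta)|$.

On $\mathcal E_w$, let $K$ be the vertex set of $\mathcal C_w$. It contains the vertices of $\mathcal C_{\delta_1}$, and $|K|\le4$. Call $S$ *blocked* if $t=2$ and the induced graph $G^S[K]$ is a claw or a four-cycle. Otherwise call $S$ *admissible*. A blocked set has $h(G^S)=0$. Therefore
$$\varphi'(\theta)=n\sum_w\mathbb E\Big[\mathbf 1_{\mathcal E_w}\sum_{S\text{ admissible}}a_S\,h(G^S)\Big]+O(\varepsilon).\tag{4}$$

**Step 2: relocating the component.** For admissible $S$, let $A(\omega,S)$ be the set given by Lemma 6 for $H=G^S[K]$. Replace the positions of $K$ by any element of $A(\omega,S)$, and call the new configuration $\omega'$.

We claim that $G(\omega')=G^S$. Inside $K$ this follows from the definition of $A$. A pair leaving $K$ had $|m|>w$, so it keeps its sign and still has $|m|>3w/4>\delta$. All other pairs are untouched.

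Conversely, given $\omega'$, a set $K\ni1$ and positions $z=(z_v)_{v\in K}$, let $\omega$ be obtained from $\omega'$ by replacing the positions $Z'_K$ with $z$. Define
$$f_w(\omega')=\sum_{K\ni1}\int\mathbf 1\{\omega\in\mathcal E_w,\ \mathcal C_w(\omega)\text{ has vertex set }K\}\sum_{S\text{ admissible}}a_S(\omega)\,\frac{\mathbf 1\{Z_K'\in A(\omega,S)\}}{\operatorname{vol}A(\omega,S)}\,dz .$$
Here $dz$ and $\operatorname{vol}$ both refer to the uniform product measure. Integrating first over $Z'_K$ shows that
$$\mathbb E\Big[\mathbf 1_{\mathcal E_w}\sum_{S\text{ admissible}}a_S\,h(G^S)\Big]=\mathbb E[f_w\,h(G)].\tag{5}$$
This identity holds for every function $h$, including $h\equiv1$.

**Step 3: $f_w$ is local and small.** Let $\mathcal C'=\mathcal C_{3w}(\omega')$. A term contributes to $f_w(\omega')$ only if every $z_v$ is within $w/4$ of $Z'_v$. In that case the margins in $\omega$ and $\omega'$ differ by at most $w/2$, so $\mathcal C_{2w}(\omega)$ is a subgraph of $\mathcal C'$. This has three consequences.

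- Only sets $K$ inside $\mathcal C'$ contribute, and there are $O(|\mathcal C'|^3)$ of them.
- The integrand, and hence $f_w(\omega')$, can be computed from the data on $\mathcal C'$ alone, as if no other vertices existed.
- If $w<w_0$, then $f_w(\omega')=0$ unless $\mathcal C'$ is large. This is because $\mathcal C_{2w}(\omega)$ is large on $\mathcal E_w$.

Fix $K$. By Lemma 6, $\operatorname{vol}A$ is at least $c$ times the volume of $\prod_{v\in K}B(Z'_v,w/4)$. By Lemma 5, $\sum_S|a_S|\le8$, and the coefficients vanish unless $z$ has two $\delta_1$-tight pairs with a common vertex. Condition on the position of that vertex and apply (G3) twice. This shows that such $z$ occupy a fraction $O((\delta/w)^2)$ of the product of balls. Thus
$$|f_w(\omega')|\le C\,|\mathcal C'|^3\,(\delta/w)^2\,\mathbf 1\{\mathcal C'\text{ large, or }w=w_0\}.\tag{6}$$

**Step 4: averaging over the root.** Let $F_w$ be the sum of the $n$ versions of $f_w$ in which each vertex in turn plays the role of vertex $1$. Since $h$ is invariant,
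$$n\,\mathbb E[f_wh(G)]=\mathbb E[F_wh(G)].$$
By Step 3, $F_w$ is a sum over the components of $\Gamma_{3w}$, and each term depends only on the data of its component.

Let $F_w^{(v)}$ be the same sum for the configuration with vertex $v$ deleted. Deleting vertex $1$ affects only $\mathcal C_{3w}$, which breaks into pieces. A piece can be large only if $\mathcal C_{3w}$ is large. Hence (6) gives
$$|F_w-F_w^{(1)}|\le C\,|\mathcal C_{3w}|^4\,(\delta/w)^2\,\mathbf 1\{\mathcal C_{3w}\text{ large, or }w=w_0\}.$$

The Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}F\le\sum_v\mathbb E(F-F^{(v)})^2$ whenever $F$ is a function of independent variables and $F^{(v)}$ omits the $v$th one. With Lemma 4, it yields
$$\operatorname{Var}F_w\le Cn\,(\delta/w)^4\,(nw)^4\log n=Cn\lambda^4\log n .$$
This also covers $w=w_0$, since $nw_0$ is a constant. By the Cauchy–Schwarz inequality,
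$$\big|\mathbb E[F_wh(G)]-\varphi(\theta)\,\mathbb EF_w\big|\le C\sqrt n\,\lambda^2\sqrt{\log n}.$$
Sum over the $O(\log n)$ scales and use (4) and (5). This proves the estimate with $b(\theta)=\sum_w\mathbb EF_w$, which is a polynomial in $\theta$.

**Step 5: the coefficient $b$.** Apply (5) with $h\equiv1$, and recall that $\sum_Sa_S=0$. We get
$$b(\theta)=-n\sum_w\mathbb E\Big[\mathbf 1_{\mathcal E_w}\sum_{S\text{ blocked}}a_S\Big].$$
For $t\ge3$ no set is blocked, so $b=0$. For $t=2$, a blocked set forces $|\mathcal C_{3\delta_1}|\ge4$ by Lemma 1. This event has probability $O(\lambda^3)$ by Lemma 4. The events $\mathcal E_w$ are disjoint, so $|b|\le Cn\lambda^3$. ∎

The total variation distance between two permutation-invariant laws is attained on an invariant event, namely the set of graphs to which the first law gives more mass. So it suffices to consider invariant $h$.

**Theorem 3.** *For $t=2$,*
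$$d_{TV}(P,Q)=1-\exp(-\kappa\,n^4\delta^3)+o(1).$$
*Algorithm 1 therefore minimizes the sum of the two error probabilities, up to $o(1)$. If $n^4\delta^3$ is bounded, then moreover $d_{TV}\big(P(\cdot\mid\mathcal F),Q\big)\to0$.*

*Proof.* By passing to subsequences, it suffices to treat three cases.

If $n^4\delta^3\to\infty$, the result follows from Theorem 1. If $\delta<n^{-3}$, then a $\delta$-tight pair exists with probability at most $n^2\delta<1/n$. So $d_{TV}(P,Q)\le1/n$, and all claims follow.

In the remaining case, $\delta\ge n^{-3}$ and $n^4\delta^3=n\lambda^3$ is bounded. Then $\varepsilon=O(n^{-1/6}\log^{3/2}n)$ and $b$ is bounded. Integrating Lemma 7 gives
$$\varphi(1)=e^B\varphi(0)+O(\varepsilon),\qquad B=\int_0^1b(\theta)\,d\theta .$$
Taking $h=\mathbf 1_{\mathcal F}$ shows that $e^B=P(\mathcal F)+O(\varepsilon)$. Taking $h=\mathbf 1_{\mathcal A\cap\mathcal F}$ then gives
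$$P(\mathcal A\cap\mathcal F)=P(\mathcal F)\,Q(\mathcal A)+O(\varepsilon),$$
uniformly over invariant events $\mathcal A$. By Theorem 1, $P(\mathcal F)$ is bounded away from zero. This proves the conditional statement. Since $Q(\mathcal F)=1$, it follows that $d_{TV}(P,Q)=1-P(\mathcal F)+o(1)$, and Theorem 1 gives the formula. ∎

**Theorem 4.** *For $t\ge3$,*
$$d_{TV}(P,Q)\le C\,n^{5/2}\delta^2\log^{3/2}n+1/n .$$
*In particular, if $np=n^{o(1)}$, the detection threshold is $\delta=n^{-5/4+o(1)}$, and Algorithm 2 attains it.*

*Proof.* The case $\delta<n^{-3}$ is handled as above. The bound is trivial if $\varepsilon>1$ or if $n$ is bounded. Otherwise Lemma 7 gives $|\varphi(1)-\varphi(0)|\le C\varepsilon$ for every invariant $h$. The last claim follows from Theorem 2 with $\gamma_n=\log n$. ∎

**Remark 1 (Detection without recovery).** Consider two symmetric clusters. Exchanging the two labels throughout a component of $\Gamma_\delta$ leaves the graph unchanged. Arguments of this kind appear in [1, 10]. If $\delta\le w_0$, Lemma 4 shows that two given vertices share a component with probability $O(1/n)$. No estimator can then tell whether they share a cluster with probability above $\frac12+O(1/n)$, even if it knows the positions.

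**Remark 2 (Prescribed cluster sizes).** Given the positions, the graph depends only on the labels of the $M$ non-isolated vertices of $\Gamma_\delta$, and $\mathbb EM\le2n^2\delta$. Drawing $M$ balls with and without replacement from an urn of $n$ balls in $k$ colors gives laws within total variation $2kM/n$ [7]. So replacing independent labels by a uniform partition with sizes $\pi_in$ changes $P$ by $O(n\delta)$. This tends to zero near both thresholds. The thresholds and the constant $\kappa$ therefore also apply to the equal clusters of [9].

**Remark 3 (What remains open).** For $t\ge3$, Theorems 2 and 4 differ by a factor of about $(np\log n)^{3/4}$. They do not determine the exponent when the average degree is a power of $n$. On the circle there is no such gap.

## References

1. E. Abbe, F. Baccelli and A. Sankararaman. Community detection on Euclidean random graphs. arXiv:1706.09942.
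2. R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 1989.
3. K. Avrachenkov, A. Bobu and M. Dreveton. Higher-order spectral clustering for geometric graphs. *J. Fourier Anal. Appl.* 27, 2021.
4. G. Bet, K. Bogerd, R. M. Castro and R. van der Hofstad. Detecting a botnet in a network. arXiv:2005.10650.
5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.
7. P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.
8. H. Du, C. Mao, N. Sun, Y. Wu and J. Xu. Sharp detection thresholds for random geometric graphs with polynomial average degrees. arXiv:2610.08517.
9. S. Galhotra, A. Mazumdar, S. Pal and B. Saha. The geometric block model. *AAAI*, 2018. arXiv:1709.05510.
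10. S. Galhotra, A. Mazumdar, S. Pal and B. Saha. Community recovery in the geometric block model. *J. Mach. Learn. Res.* 24(338), 2023.
11. C. Gao and J. Lafferty. Testing network structure using relations between small subgraph probabilities. arXiv:1704.06742.
12. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
13. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
14. E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.
15. F. S. Roberts. Indifference graphs. In *Proof Techniques in Graph Theory*, Academic Press, 1969.
16. F. Yu and Y. Su. Exact recovery in the geometric block model via graph repair. arXiv:2612.38401.

## 6 Appendix

### 6.1 Proof of Lemma 3

Distances in this subsection and the next are angular. The derivative $\partial_xT(x,y,z)$ is the normalized area of the intersection of two caps. Their radii are $\nu^{-1}(y)$ and $\nu^{-1}(z)$, and their centers are $\nu^{-1}(x)$ apart.

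Divide lengths by $\rho$ and areas by $p$. In polar coordinates the metric becomes $du^2+(\sin(\rho u)/\rho)^2d\Omega^2$. It depends smoothly on $\rho$ in the compact interval $[0,\nu^{-1}(2/5)]$. When $x,y,z$ are close to $p$, the boundaries of the two caps meet transversally, or are distinct points if $t=2$. The rescaled intersection area is therefore smooth in $(x/p,y/p,z/p)$, with derivatives bounded uniformly in $\rho$. Undoing the scaling gives the bound $O(1/p)$ on the third derivatives of $T$.

Now take two caps of radius $\rho$ whose centers are $\rho$ apart. Their intersection meets the bisecting great sphere in a $(t-2)$-dimensional ball of radius between $\rho/2$ and $\rho$. As the centers separate, the intersection loses area at a rate equal to the flux through this ball. The normal speed at distance $u$ from its center is $\cos u\ge c$, so this rate is at least $c\rho^{t-2}$. Dividing by $\nu'(\rho)\le C\rho^{t-2}$ gives $\partial_x^2T(p,p,p)\le-c$. ∎

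### 6.2 Proof of the bounds (3)

Let $t\ge3$ and $\eta=w/p\le3c_1$. A $w$-tight pair has distance $\rho(1+O(\eta))$. For two points at distance $s=x\rho$, let $J(x)$ be the probability that a uniform point is $w$-tight with both. It vanishes for $x>2+C\eta$.

Suppose the uniform point is tight with both, at distances $s_1$ and $s_2$. Let $\chi$ be the angle of the resulting triangle at the first given point. The spherical law of cosines gives
$$\cos\chi=\frac{\cos s_2-\cos s_1}{\sin s_1\sin s}+\frac{\tan(s/2)}{\tan s_1}=y_0+O(\eta/x),\qquad y_0=\frac{\tan(x\rho/2)}{\tan\rho}.$$
Here $0\le y_0\le2$ and $|1-y_0|\ge c|2-x|$.

For a uniform point, $\chi$ is independent of $s_1$. The density of $\cos\chi$ is proportional to $(1-y^2)^{(t-4)/2}\le(1-y^2)^{-1/2}$. So an interval of radius $u$ about $y_0$ has probability at most $Cu/\sqrt{|1-y_0|+u}$. Therefore
$$J(x)\le Cw\,\min\Big\{1,\ \frac{\eta}{x\sqrt{|2-x|+\eta}}\Big\}.$$

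For the triangle, $x=1+O(\eta)$, so the probability is at most $2w\cdot Cw\eta=O(w^3/p)$.

For the four-cycle, condition on two opposite vertices. Since $t\ge3$, their scaled distance $x$ has density at most $Cpx$ on $[0,3]$. The probability is thus at most
$$Cp\int_0^3J(x)^2\,x\,dx\le Cp\,w^2\eta^2\log(1/\eta)\le \frac{Cw^4\log n}{p}.\qquad∎$$

### 6.3 Proof of Lemma 6

Let $L$ be a large constant, chosen below, and put $C_2=C_1L^7$. The set $K$ has at most six pairs. So for some $s\in\{w,w/L,\dots,w/L^6\}$, no pair has $|m|\in(s/L,s]$. Let $R$ be the graph of $(s/L)$-tight pairs. Since $\delta_1\le s/L$, the graph $H$ follows the sign rule outside $R$.

We first find velocities of norm at most one under which every pair of $R$ shrinks at rate at least $1/8$ if it is an edge of $H$, and grows at that rate otherwise. There are three cases.

*$R$ is a forest.* Root each tree and keep the roots fixed. Move a vertex of depth $j\le3$ directly toward or away from its parent at speed $2^j/8$. This exceeds the speed of its parent by at least $1/8$.

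*$t\ge3$ and $R$ is not a forest.* Then $R$ is a nearly equilateral triangle, and its angles lie in $[\pi/4,3\pi/4]$. Orient it cyclically. Move each vertex at unit speed perpendicular to its incoming side, within the tangent plane spanned by its two sides. To first order this changes only the outgoing side. The rate is at least $\sin(\pi/4)$, and either sign is available.

*$t=2$ and $R$ is not a forest.* On the circle of length one, each step along $R$ is a displacement close to $\pm p/2$. A cycle of at most four steps cannot wind around the circle, since $p\le2/5$. It must therefore have equally many forward and backward steps. So $R$ has no triangle and is a four-cycle.

Each pair of $R$ demands a strict inequality between two velocities. If these demands do not form a directed cycle, assign the velocities $\frac14,\frac12,\frac34,1$ in a compatible order.

Otherwise, traverse $R$ in the direction in which the velocity must always drop. Forward steps are then edges of $H$, and backward steps are non-edges. If the steps alternate, both diagonals of $R$ are short, and $H$ is a four-cycle. If they do not, one diagonal is short and the other has length close to $p$, so $H$ is a claw. Both possibilities are excluded by hypothesis.

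Now move the points along geodesics, with these velocities, for time $s/8$. The distances in $R$ have second derivatives $O(1/p)$, and $s\le c_1p$. If $c_1$ is small enough, (G2) shows that every margin in $R$ moves by at least $c's$ in the required direction. Here $c'\le1$ is a constant that does not depend on $L$.

Take $L=4/c'$. Then allow each point any further displacement of length at most $c's/8$. Every pair of $R$ ends with the required sign and with
$$|m|\ge c's-\frac sL-\frac{c's}{4}=\frac{c's}{2}>\delta .$$
Each point has moved at most $s/4\le w/4$. So every other pair keeps its sign and has $|m|>s/2>\delta$. Hence $A$ contains a product of balls of radius $c's/8\ge c'w/(8L^6)$, which is a constant fraction of $\prod_{v\in K}B(z_v,w/4)$. ∎
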